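# Popularity in Sequences of Sets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Correlated Repeated Unions (CRU) model builds each set in a sequence from novel elements and random parts of earlier sets. We ask how popular its elements become when novel ones keep arriving according to Heaps' law, so that the first $t$ sets contain about $\theta t^\beta$ distinct elements, with $0<\beta<1$. For single items, uniform copying of this kind leaves every item with a positive, random limiting share.

We show that sets behave differently. We take a fixed set size $s\ge2$, uniform recency weights, and any correlation probability $p<1$. Almost surely, every fixed element becomes asymptotically tied with the most popular one, and their common share decays like $1/(c\beta\log t)$ for an explicit constant $c=c(s,p)$. At ranks of order $\log t$, the rescaled rank-frequency curve converges to the deterministic profile $1/(1+x^{1/\beta})$. Zipf's law survives at polynomial ranks, with a correction factor that depends on neither $s$ nor $p$.

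## 1 INTRODUCTION

People keep acquiring new correspondents, tags, and coauthors, but typically at a declining rate. This is often summarized by Heaps' law, under which the number of distinct elements grows as a sublinear power of time [7]. When items are consumed one at a time and repeats are copied uniformly from the past, the consequences are well understood. Each item settles at a positive random share, and frequency decays with rank according to Zipf's law [5, 14].

Benson, Kumar, and Tomkins [3] introduced the CRU model for behavior that involves several items at once. The model is told the novel elements of each set. It fills the remaining slots by choosing earlier sets, keeping each of their elements with probability $p$, and taking unions. Their asymptotic analysis concerns what happens after novel elements stop arriving. We study the complementary question: *if novel elements arrive according to Heaps' law, what distribution of popularity does the model produce?*

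One might expect the single-item answer to carry over, since each individual draw is still proportional to past frequency. However, a union discards duplicates, and popular elements are the ones most likely to be duplicated. This small penalty turns out to control the whole top of the ranking.

We restrict attention to sets of one size $s\ge2$, uniform recency weights, and $p<1$. We assume that the first $t$ sets contain $(1+o(1))\theta t^\beta$ elements, where $0<\beta<1$. Under these assumptions we prove that, almost surely, the count of the $k$th most popular element satisfies

$$N_{(k)}(t)\sim\frac{st}{c\beta\log t}\cdot\frac{1}{1+(k/K(t))^{1/\beta}},\qquad K(t)=\frac{c\sin\pi\beta}{\pi}\log t,$$

uniformly for $k=O(\log t)$. The constant $c$ depends only on $s$ and $p$; for pairs, $c=(1-p)/(2-p)$. Thus the ranking has a flat head that widens forever, and neither the novelty constant $\theta$ nor early luck affects its leading order. We also find the counts at ranks $t^\gamma$ for $0<\gamma<\beta$. The full statement is Theorem 5.2.

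The mechanism can be described informally. If $q_a$ is the share of element $a$ and $Q=\sum_a q_a^2$, then $dq_a/d\log t\approx c\,q_a(Q-q_a)$. Three things prevent us from using this equation directly. First, the growth of $a$ also depends, at the same order, on the popularity of its past companions. We cancel this effect in Section 2. Second, the approximation is useful only once all shares are small, which we establish in Section 3. Third, the head is fed by newcomers whose early growth is random, and we count them in Section 4. Section 5 combines these steps.

## 2 THE CRU MODEL WITH NOVEL ELEMENTS

### 2.1 Formal model description

Fix $s\ge2$ and $0\le p<1$. The set $S_t$ has size $s$ and contains a prescribed number $\nu_t$ of novel elements, with $\nu_1=s$. We assume that

$$A(t):=\sum_{j\le t}\nu_j\sim\theta t^\beta,\qquad \theta>0,\quad 0<\beta<1.$$

We number elements in order of arrival and let $t_a$ be the arrival time of $a$, so that $\log t_a\sim\beta^{-1}\log a$. Let $\iota_t=1$ if $\nu_{t+1}>0$, and $\iota_t=0$ otherwise. Summing over dyadic intervals gives

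$$\sum_{j\ge t}\iota_j/j=O(t^{\beta-1}).\tag{1}$$

The repeated elements of $S_{t+1}$ come from Algorithm 1 of [3] with equal recency weights. After discarding empty samples, that algorithm has the following equivalent form.

1. To produce a *block*, choose one of $S_1,\dots,S_t$ uniformly, order it uniformly, and keep its first $M$ entries. Here $M$ is an independent $\mathrm{Binomial}(s,p)$ variable conditioned to be positive.
2. Concatenate independent blocks into a stream $X_1,X_2,\dots$.
3. Take the first $s-\nu_{t+1}$ distinct entries of the stream.

For $p=0$ we use the limiting rule $M=1$. Let $R$ be the set of the first $s$ distinct entries. It contains all the repeats of $S_{t+1}$, and it equals $S_{t+1}$ when $\iota_t=0$.

Let $\lambda$ be the probability that two uniformly chosen distinct positions in $\{1,\dots,s\}$ lie in the same block. Since $\Pr(M=1)>0$, we have $\lambda<1$. We define

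$$c=\tfrac12(s-1)(1-\lambda)>0.\tag{2}$$

Thus $sc$ is the expected number of pairs $i<j\le s$ that lie in different blocks. For $s=2$ we have $\lambda=p/(2-p)$, and for $p=0$ we have $\lambda=0$.

Let $N_a(t)$ count the sets among $S_1,\dots,S_t$ that contain $a$, and let $N_{ab}(t)$ count those that contain both $a$ and $b$. We set $N_{aa}=0$ and usually omit the argument $t$.

| Name | Meaning | Equation |
|---|---|---|
| $q_a$ | share of an element | $N_a/(st)$ |
| $q_{ab}$ | share of an ordered pair | $N_{ab}/(s(s-1)t)$ |
| $m,\ m_2$ | largest shares | $\max_a q_a,\ \max_{a,b}q_{ab}$ |
| $Q$ | mean share of a random entry | $\sum_a q_a^2$ |
| $Q_a$ | mean share of a companion of $a$ | $\sum_b q_{ab}q_b/q_a$ |

Note that $m^2\le Q\le m$, that $Q_a\le m$, and that $1/(s^2t)\le m_2\le m$. Given the block lengths, different blocks are independent, each entry has law $(q_a)$, and two entries of one block have joint law $(q_{ab})$.

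We write $\Delta f(t)=f(t+1)-f(t)$, and $\mathbb E_t$ and $\Pr_t$ condition on $S_1,\dots,S_t$. In this section, $C$ and implied constants depend only on $s$ and $p$. In later almost-sure estimates they may also depend on the sample path and the novelty schedule, but never on $t$ or $a$.

### 2.2 Evaluating inclusion probabilities

**Lemma 2.1.** *There are constants $c_0>0$ and $c_1\ge0$ such that, for every history and all distinct $a,b$ in it:*

*(a)* $q_a\le\Pr(a\in R)\le s^3q_a$, *and* $\Pr(a\in R)\ge sq_a(1+c_0Q-Cq_a)$;

*(b)* $\Pr(a\in R)=sq_a\left[1+c(Q-q_a)+c_1(Q_a-Q)+O(m^2+m_2)\right]$;

*(c)* $\mathbb E\big[\mathbf 1_{a\in R}\sum_{b'\in R\setminus\{a\}}q_{b'}\big]=s(s-1)q_a\left[\lambda Q_a+(1-\lambda)Q+O(m^2)\right]$;

*(d)* $\Pr(a,b\in R)\le s(s-1)\lambda q_{ab}+O(m^2)$.

*Proof.* Until $R$ is complete, the first entry of each block is new with probability at least $1/s$. Hence, given any initial blocks, the expected number of further blocks needed is at most $s^2$. Each contains $a$ with probability at most $sq_a$, so $a$ enters $R$ in a further block with conditional probability at most $s^3q_a$. Together with $X_1\in R$, this proves the first part of (a).

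Let $R_k$ be the part of $R$ supplied by the first $k$ blocks, let $M_{k+1}$ be the length of the next block, and put $J_k=\min(M_{k+1},s-|R_k|)$. The first $J_k$ entries of that block all belong to $R$. Therefore

$$\Pr(a\in R)\ge q_a\,\mathbb E\sum_{k\ge0}J_k\mathbf 1_{a\notin R_k}.$$

Block $k+1$ supplies at most $J_k$ new elements, so $\sum_kJ_k\ge s$. This sum is at least $s+1$ if the first two blocks are the same singleton, which has probability $\Pr(M=1)^2Q$. Also $\mathbb E\sum_kJ_k\mathbf 1_{a\in R_k}\le s^3\Pr(a\in R)=O(q_a)$. This completes (a).

Call a pair $i<j$ with $X_i=X_j$ a *collision*. Let $\mathcal E_k$ be the event that the first $s+1$ blocks contain at least $k$ collisions. Let $\mathcal A$ be the event that $a$ lies in $R$ or in one of these blocks. We claim that

$$\Pr(\mathcal E_1\cap\mathcal A)=O(q_am),\qquad \Pr(\mathcal E_2\cap\mathcal A)=O(q_a(m^2+m_2)).\tag{3}$$

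Condition on any one of these blocks and reveal the others in turn. Each meets the previously revealed entries with probability $O(m)$, and meets them in two distinct elements with probability $O(m_2)$. The event $\mathcal E_2$ requires either two blocks of the first kind or one of the second. So the conditional probabilities of $\mathcal E_1$ and $\mathcal E_2$ are $O(m)$ and $O(m^2+m_2)$. We obtain (3) by summing over the block that contains $a$, using the first paragraph when $a$ enters later.

Outside $\mathcal E_2$ we have

$$\mathbf 1_{a\in R}=\sum_{i\le s}\mathbf 1_{X_i=a}-\sum_{i<j\le s}\mathbf 1_{X_i=X_j=a}+\sum_{i<j\le s}\mathbf 1_{X_i=X_j}\mathbf 1_{X_{s+1}=a}.$$

Both sides are bounded and vanish outside $\mathcal A$, so (3) bounds the difference of their expectations. The first two sums have means $sq_a$ and $scq_a^2$. In the third, a pair $i<j$ in different blocks contributes $q_aQ_a$ if positions $j$ and $s+1$ share a block, and $q_aQ$ otherwise. This gives (b), where $sc_1$ is the expected number of pairs of the former type.

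Outside $\mathcal E_1$ we have $R=\{X_1,\dots,X_s\}$. The variable in (c) then equals $\sum_{i\ne j\le s}\mathbf 1_{X_i=a}\,q_{X_j}$, whose mean is the stated main term. Both variables are $O(m)$ and vanish outside $\mathcal A$, so (3) proves (c). Similarly,

$$\Pr(a,b\in R)\le s(s-1)\left[\lambda q_{ab}+(1-\lambda)q_aq_b\right]+\Pr(\mathcal E_1\cap\mathcal A),$$

which proves (d). □

### 2.3 Correcting for companions

The term $c_1(Q_a-Q)$ in (b) rewards an element for having popular companions. We remove it by slightly reweighting the counts. Define

$$\kappa=\frac{c_1}{1-\lambda},\qquad V_a=N_a(1+\kappa Q_a),\qquad \varepsilon_t=m^2+m_2+\iota_t.$$

**Lemma 2.2.** *For $t\ge t_a$, we have $|\Delta V_a|\le C(\mathbf 1_{a\in S_{t+1}}+N_a/t)$ and*

$$\mathbb E_t\Delta V_a=\frac{V_a}{t}\left[1+c(Q-q_a)+O(\varepsilon_t)\right].$$

*Proof.* We have $\Delta q_b=(\mathbf 1_{b\in S_{t+1}}-sq_b)/(s(t+1))$ and

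$$(s-1)\Delta(N_aQ_a)=\mathbf 1_{a\in S_{t+1}}\sum_{b\in S_{t+1}\setminus\{a\}}q_b(t+1)+\sum_bN_{ab}(t)\,\Delta q_b.$$

Since $\sum_bN_{ab}=(s-1)N_a$, the pathwise bound follows. With Lemma 2.1(a), it also proves the second claim when $\iota_t=1$.

Suppose that $\iota_t=0$. Lemma 2.1(b) gives $\mathbb E_t\Delta q_b=O(m^2/t)$. Replacing $q_b(t+1)$ by $q_b(t)$ changes the expectation above by $O(N_a/t^2)=O(N_am_2/t)$. Lemma 2.1(c) therefore gives

$$\mathbb E_t\Delta(N_aQ_a)=\frac{N_a}{t}\left[Q_a-(1-\lambda)(Q_a-Q)+O(\varepsilon_t)\right].$$

Multiply by $\kappa$ and add Lemma 2.1(b). The terms in $Q_a-Q$ cancel, leaving $\frac{N_a}{t}[1+\kappa Q_a+c(Q-q_a)+O(\varepsilon_t)]$. This is the claim, because $Q_a(Q-q_a)=O(m^2)$. □

## 3 DECAY OF THE LARGEST SHARE

We now show that the errors $\varepsilon_t/t$ are summable. All random fluctuations will be handled by one standard exponential bound.

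**Lemma 3.1.** *Suppose that $H_j$ is determined by $S_1,\dots,S_{j+1}$ and that $\sum_jH_j^2\le v$ for a constant $v$. Then $Z_t=\sum_{j<t}(H_j-\mathbb E_jH_j)$ converges almost surely, and $\Pr(\sup_t|Z_t|\ge x)\le3e^{-x/(2\sqrt v)}$.*

*Proof.* The martingale $Z_t$ is bounded in $L^2$. Take $u=\pm1/(2\sqrt v)$. Since $e^{y-y^2}\le1+y$ for $|y|\le1/2$, the process $\exp(uZ_t-u^2\sum_{j<t}H_j^2)$ is a supermartingale. The maximal inequality gives the bound, as $2e^{1/4}<3$. □

Collisions speed up the growth of every rare element, yet no count can exceed $t$. This limits how many collisions there can be.

**Lemma 3.2.** *Almost surely, $N_a(t)\ge t^{1/s-o(1)}$ for each fixed $a$, and $\sum_{j<t}Q(j)/j=O(\log\log t)$.*

*Proof.* Let $H_j=\Delta N_a(j)/N_a(j)$ for $j\ge t_a$, so that $\sum_jH_j^2\le\pi^2/6$. Apply Lemma 3.1 with $x=6\log(a+1)$. By Borel–Cantelli, uniformly in $a$ and $t\ge t_a$,

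$$\log N_a(t)=\sum_{j=t_a}^{t-1}\frac{\Pr_j(a\in S_{j+1})}{N_a(j)}+O(\log(a+1)).$$

By Lemma 2.1(a), the summand is at least $(1-\iota_j)/(sj)$, which proves the first claim. It is also at least $(1+c_0Q-Cq_a-C\iota_j)/j$. Using $N_a(t)\le t$ and (1), we get

$$c_0\sum_{j<t}\frac{Q(j)}j\le C\sum_{j<t}\frac{q_a(j)}j+O(\log(a+1)).$$

Average this over $a\le\log t$ and use $\sum_aq_a=1$. □

**Lemma 3.3.** *Almost surely, $m(t)=O(\log\log t/\log t)$ and $\sum_t\varepsilon_t/t<\infty$.*

*Proof.* Put $u_a=V_a/(st)=q_a(1+\kappa Q_a)$. For elements present at time $t$, Lemmas 2.2 and 2.1(d) give

$$\mathbb E_t\Delta u_a=\frac{u_a}t\left[c(Q-q_a)+O(\varepsilon_t)\right],\qquad \mathbb E_t\Delta q_{ab}\le\frac1t\left[-(1-\lambda)q_{ab}+Cm^2\right].$$

Each of these sequences $f$ has increments $O(1/t)$. We remove its noise by setting

$$\tilde f(t)=f(t)+\sum_{j\ge t}\big(\Delta f(j)-\mathbb E_j\Delta f(j)\big),$$

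so that $\Delta\tilde f=\mathbb E_t\Delta f$. There are $O(t^2)$ such sequences at time $t$. By Lemma 3.1 with $v=O(1/t)$ and Borel–Cantelli, they all satisfy $|\tilde f(t)-f(t)|\le t^{-1/3}$ for all large $t$. The rest of the argument is pathwise.

Write $\ell=\log t$, and let $g=\max(\ell^{-2},\max_a\tilde u_a)$ and $h=\max(\ell^{-2},\max_{a,b}\tilde q_{ab})$. We claim that, for large $t$,

$$\Delta\log g\le\frac1t\left[c(Q-m)+C(\varepsilon_t+\ell^{-2})\right],\tag{4}$$

$$\Delta h\le\frac1t\left[-(1-\lambda)m_2+C(m^2+\ell^{-2})\right].\tag{5}$$

If $g(t+1)=\log^{-2}(t+1)$, then $\Delta\log g\le0$ and $m\le2\ell^{-2}$, so (4) holds. Otherwise $g(t+1)=\tilde u_a(t+1)$ for some $a$. This element is present at time $t$, because a newcomer has $\tilde u_a=O(t^{-1/3})$. Moreover, $u_a(t)\ge\max_bu_b(t)-O(t^{-1/3})$. It follows that

$$q_a\ge m-O(m^2+t^{-1/3}),\qquad u_a/\tilde u_a=1+O(t^{-1/4}).$$

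Now $\Delta\log g\le\Delta\tilde u_a/\tilde u_a$ gives (4). The same two cases prove (5): either $\Delta h\le0$ and $m_2\le2\ell^{-2}$, or the maximizing pair has $q_{ab}\ge m_2-O(t^{-1/3})$.

Let $\Lambda=\log g+C'h$, with $C'$ large enough that (5) absorbs the $m_2$ term in (4). Then $e^\Lambda$ is within constant factors of $m+\ell^{-2}$, and

$$\Delta\Lambda\le\frac1t\left[c(Q-m)+C(m^2+\ell^{-2}+\iota_t)\right].\tag{6}$$

Sum (6), using $m^2\le Q$, Lemma 3.2, and $\Lambda\ge-2\log\ell$. This gives $\sum_{j<t}m(j)/j=O(\log\log t)$.

Given a large $T$, put $\delta=\log\log T/\log T$. The last bound provides a time $T_0\in[\sqrt T,T]$ with $m(T_0)=O(\delta)$. As long as $\Lambda\le\Lambda(T_0)+1$, we still have $m=O(\delta)$. By (6), (1), and $Q\le m$, the increase of $\Lambda$ over such a stretch of $[T_0,T]$ is at most $O(\delta^2\log T)+o(1)=o(1)$. So this threshold is not crossed by time $T$, and $m(T)=O(\delta)$.

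In particular $\sum_tm^2/t<\infty$. Summing (5) gives $\sum_tm_2/t<\infty$, and (1) completes the proof. □

## 4 GROWTH OF INDIVIDUAL ELEMENTS

We summarize the effect of the whole population by two increasing random functions,

$$G(t)=\exp\Big(c\sum_{j<t}\frac{Q(j)}j\Big),\qquad I(t)=c\sum_{j<t}\frac{G(j)}j,$$

defined for real $t\ge1$. By Section 3, $G$ is slowly varying and $G(t)\le(\log t)^{O(1)}$. Also $c\log t\le I(t)\le cG(t)(1+\log t)$.

Let $L(t)=\log^3t$, and let $\sigma_a$ be the first time $t\ge t_a$ at which $N_a(t)\ge L(t)$. This time is finite by Lemma 3.2, and $N_a(\sigma_a)\le L(\sigma_a)+1$. We record the early luck of $a$ in the single number

$$x_a=G(\sigma_a)/q_a(\sigma_a).$$

### 4.1 Trajectories

**Lemma 4.1.** *Almost surely, as $t\to\infty$,*

$$q_a(t)\sim\frac{G(t)}{x_a+I(t)}$$

*uniformly over all $a$ with $\sigma_a\le t$.*

*Proof.* Let $H_j=\mathbf 1_{j\ge\sigma_a}\Delta V_a(j)/V_a(j)$. By Lemma 2.2, $\sum_{j\ge\sigma}H_j^2\le C/N_a(\sigma)$ for every $\sigma\ge\sigma_a$. Thus Lemma 3.1 applies with $v=C/\max(1,L(t_a))$. Taking $x=(\log a)^{-1/4}$ gives failure probabilities that are summable in $a$. So the associated martingale is uniformly $o(1)$ as $a\to\infty$. For each fixed $a$, it converges.

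Fix $\eta>0$. For all sufficiently large $a$, put $\sigma=\sigma_a$. For each of the finitely many remaining elements, choose a sufficiently late time $\sigma\ge\sigma_a$. By Lemma 2.2 and $\Delta\log V_a=H_j+O(H_j^2)$,

$$\log\frac{V_a(t)}{V_a(\sigma)}=\sum_{j=\sigma}^{t-1}\frac{1+c(Q(j)-q_a(j))}{j}+\text{error}.$$

The error consists of a martingale increment and $O\big(\sum_{j\ge\sigma}\varepsilon_j/j+1/N_a(\sigma)\big)$. By Lemma 3.3, it can be made as small as we wish, uniformly in $t\ge\sigma$.

Put $x=G(\sigma)/q_a(\sigma)$ and $F(t)=\exp(c\sum_{j=\sigma}^{t-1}q_a(j)/j)$. Write $e^{\pm\eta}$ for a factor in $[e^{-\eta},e^\eta]$. Since $V_a=stq_a(1+O(m))$, we obtain

$$q_a(t)F(t)=e^{\pm\eta}\,G(t)/x\qquad(t\ge\sigma).$$

Consequently $\Delta F=(1+O(1/t))\,cq_aF/t=e^{\pm2\eta}\Delta I/x$. Summing from $F(\sigma)=1$ and substituting back gives

$$q_a(t)=e^{\pm3\eta}\,\frac{G(t)}{x+I(t)-I(\sigma)}.$$

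For large $a$ we have $x=x_a$ and $I(\sigma_a)/x_a\le c(1+\log\sigma_a)\,q_a(\sigma_a)=o(1)$. For each remaining $a$, the numbers $x$, $x_a$, and $I(\sigma)$ are fixed while $I(t)\to\infty$. Since $\eta$ was arbitrary, the lemma follows. □

### 4.2 Counting newcomers

To find the distribution of the $x_a$, we count the elements that have reached the threshold. Let $D_i(t)$ be the number of elements with $N_a(t)\ge i$.

**Lemma 4.2.** *Almost surely, $D_k(T)\sim\Gamma(1+\beta)\,\theta\,(T/k)^\beta$ as $T\to\infty$ with $k=\lceil L(T)\rceil$.*

*Proof.* Let $\eta=(\log T)^{-1/2}$ and $T_0=\lceil\sqrt T\rceil$, and consider $T_0\le t<T$ and $1\le i<k$. If $\iota_t=0$, Lemmas 2.1(b) and 3.3 show that, for large $T$, the mean $\mathbb E_t\Delta D_{i+1}$ lies between $1-\eta$ and $1+\eta$ times $\frac it(D_i-D_{i+1})$. If $\iota_t=1$, both quantities are $O(kA(t)/t)$. Such steps contribute $O(k(T^{2\beta-1}+\log T))$ in total.

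Let $\tilde D_1=D_1=A$. Let $\tilde D_{i+1}$ agree with $D_{i+1}$ at time $T_0$, and give it increments $\mathbb E_t\Delta D_{i+1}$ when $\iota_t=0$ and $\frac it(D_i-D_{i+1})$ when $\iota_t=1$. Fix $\beta'$ with $\max(\beta/2,2\beta-1)<\beta'<\beta$.

We have $\sum_{t<T}(\Delta D_{i+1})^2\le sA(T)$. Hence Lemma 3.1 and Borel–Cantelli give $|\tilde D_i-D_i|\le T^{\beta'}$ on $[T_0,T]$, for all $i\le k$ and all large $T$. Therefore

$$\Delta\tilde D_{i+1}\le(1+\eta)\frac it(\tilde D_i-\tilde D_{i+1})+\frac{4kT^{\beta'}}t.$$

Fix $\theta'>\theta$, put $\alpha=\beta(1-\eta)/(1+\eta)$, and define

$$U_i(t)=\theta't^\beta\prod_{j<i}\frac j{j+\alpha}.$$

Since $i(U_i-U_{i+1})=\alpha U_{i+1}$, we have $\Delta U_{i+1}\ge(1+\eta)\frac it(U_i-U_{i+1})$. So the value of $\tilde D_{i+1}-U_{i+1}$ at time $t+1$ is at most $4kT^{\beta'}/t$ plus a convex combination of $\tilde D_{i+1}-U_{i+1}$ and $\tilde D_i-U_i$ at time $t$.

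These differences are at most $A(T_0)$ initially, and $\tilde D_1\le U_1$ throughout. It follows that

$$D_k(T)\le U_k(T)+O(kT^{\beta'}\log T).$$

Because $\eta\log k\to0$, we have $U_k(T)\sim\Gamma(1+\beta)\theta'(T/k)^\beta$. Letting $\theta'\downarrow\theta$ proves the upper bound. For the lower bound, reverse the inequalities and use $\theta'<\theta$, the factor $1-\eta$, and $\alpha=\beta/(1-\eta)$. The initial differences are then at least $-\theta T_0^\beta$. □

Now define $n(x)=\#\{a:x_a\le x\}$ and $y(t)=stG(t)/L(t)$. If $\sigma_a>t$ and $t$ is large, monotonicity gives

$$x_a\ge\frac{s\sigma_aG(\sigma_a)}{L(\sigma_a)+1}\ge\frac{stG(t)}{L(t)+1}=(1-o(1))\,y(t).\tag{7}$$

In particular, $n(x)$ is finite.

**Lemma 4.3.** *Almost surely, as $x\to\infty$,*

$$n(x)\sim\Gamma(1+\beta)\,\theta\left(\frac{x}{sG(x)}\right)^{\beta}.$$

*In particular, $n$ is regularly varying with index $\beta$.*

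*Proof.* Fix $\delta\in(0,1)$ and let $t$ be large. If $N_a(t)\ge L(t)$, then $\sigma_a\le t$, and Lemma 4.1 gives $x_a\le(1+\delta)y(t)$. Conversely, suppose that $x_a\le(1-\delta)y(t)$. Then $\sigma_a\le t$ by (7). Since $I(t)=o(y(t))$, Lemma 4.1 gives $N_a(t)\ge L(t)$. Thus

$$n((1-\delta)y(t))\le D_{\lceil L(t)\rceil}(t)\le n((1+\delta)y(t)).$$

We have $|\log(y(t)/t)|=O(\log\log t)$, so Lemma 3.3 and $Q\le m$ give $G(y(t))\sim G(t)$. By Lemma 4.2, the middle term is therefore asymptotic to the claimed expression at $x=y(t)$. That expression is regularly varying, $y(t)\to\infty$, and $y(t+1)/y(t)\to1$. Letting $\delta\to0$ finishes the proof. □

## 5 ASYMPTOTIC RANK-FREQUENCY BEHAVIOR

It remains to determine $G$ and $I$, which we do from the requirement that the shares sum to one. We use three standard facts about a nondecreasing function $n$ that is regularly varying with index $\beta\in(0,1)$ [4, Theorems 1.5.6 and 1.5.11]. For large $z$ and all $u>0$,

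$$\frac{n(uz)}{n(z)}\le C(1+u)^{(1+\beta)/2},\qquad \int_z^\infty\frac{n(x)}{x^2}dx=O\Big(\frac{n(z)}z\Big),\qquad \int_1^z\frac{n(x)}xdx\sim\frac{n(z)}\beta.\tag{8}$$

Recall that $K(t)=c\pi^{-1}\sin(\pi\beta)\log t$.

**Lemma 5.1.** *Almost surely,*

$$n(I(t))\sim K(t),\qquad \frac{G(t)}{I(t)}\sim\frac1{c\beta\log t},\qquad Q(t)\sim\frac{1-\beta}{c\beta\log t}.$$

*Proof.* Elements with $\sigma_a>t$ have total share at most $A(t)L(t)/t$. By (7) and (8), the sum of $G(t)/x_a$ over these elements is $O(G(t)\,n(y(t))/y(t))$. Both bounds are $O(t^{\beta-1+o(1)})$. So Lemma 4.1 gives, for $r=1,2$,

$$\sum_aq_a^r=(1+o(1))\,G^r\sum_a(x_a+I)^{-r}+O(t^{\beta-1+o(1)}).\tag{9}$$

By (8) and dominated convergence, as $z\to\infty$,

$$\sum_a(x_a+z)^{-r}=\int_0^\infty\frac{r\,n(x)\,dx}{(x+z)^{r+1}}\sim\frac{n(z)}{z^r}\int_0^\infty\frac{r\,u^\beta\,du}{(1+u)^{r+1}}.$$

The last integral equals $B:=\pi\beta/\sin\pi\beta$ for $r=1$, and $(1-\beta)B$ for $r=2$. Taking $r=1$ in (9) yields

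$$G/I\sim1/(B\,n(I)).\tag{10}$$

Since $\Delta I=cG/t$, this says that $\Delta I/I\sim c/(B\,n(I)\,t)$. With $\Phi(z)=\int_1^zn(x)\,dx/x$, we get $\Delta\Phi(I(t))\sim c/(Bt)$. Summing and applying (8) gives $n(I(t))\sim c\beta B^{-1}\log t=K(t)$. The other two claims follow from (10) and from (9) with $r=2$. □

We can now state the full result. Let $N_{(k)}(t)$ be the $k$th largest of the counts $N_a(t)$.

**Theorem 5.2.** *Consider the CRU model with set size $s\ge2$, uniform recency weights, and $0\le p<1$. Suppose that the prescribed arrivals satisfy $A(t)\sim\theta t^\beta$, with $\theta>0$ and $0<\beta<1$. Let $c$ be given by (2). Almost surely, the following hold as $t\to\infty$.*

*(i) For every fixed element $a$,*

$$N_a(t)\sim N_{(1)}(t)\sim\frac{st}{c\beta\log t}.$$

*(ii) For every fixed $b>0$, uniformly over $1\le k\le b\log t$,*

$$N_{(k)}(t)\sim\frac{st}{c\beta\log t}\cdot\frac1{1+(k/K(t))^{1/\beta}}.$$

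*(iii) For every fixed $0<\gamma<\beta$, with $k=\lceil t^\gamma\rceil$,*

$$N_{(k)}(t)\sim\Big(\frac\beta\gamma\Big)^{1/\beta-1}\,t\,\Big(\frac{\Gamma(1+\beta)\,\theta}{k}\Big)^{1/\beta}.$$

*Proof.* Let $x_{(k)}$ be the $k$th smallest of the $x_a$. We first show that, uniformly over $k$ with $x_{(k)}\le y(t)/3$,

$$N_{(k)}(t)\sim\frac{st\,G(t)}{x_{(k)}+I(t)}.\tag{11}$$

By (7), the $k$ elements with smallest $x_a$ have $\sigma_a\le t$. Lemma 4.1 then gives the lower bound. The right side of (11) exceeds $2L(t)$ for large $t$, whereas elements with $\sigma_a>t$ have counts below $L(t)$. So Lemma 4.1 also gives the upper bound.

For (ii), Lemmas 4.3 and 5.1 give $n(uI(t))/K(t)\to u^\beta$ for every $u>0$. By monotonicity,

$$x_{(k)}/I(t)-(k/K(t))^{1/\beta}\to0$$

uniformly over $k\le b\log t$. Substitute this and Lemma 5.1 into (11). Part (i) follows from the case $k=1$ and Lemmas 4.1 and 5.1.

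For (iii), Lemma 4.3 gives

$$x_{(k)}\sim s\,G(x_{(k)})\left(\frac{k}{\Gamma(1+\beta)\,\theta}\right)^{1/\beta}=t^{\gamma/\beta+o(1)}.$$

Thus (11) applies and $I(t)=o(x_{(k)})$. Finally, the estimate for $Q$ in Lemma 5.1 gives

$$\log\frac{G(t)}{G(x_{(k)})}=c\sum_{x_{(k)}\le j<t}\frac{Q(j)}j\longrightarrow\frac{1-\beta}\beta\log\frac\beta\gamma.$$

Substituting into (11) completes the proof. □

The shares in part (ii) add up to an amount that tends to one as $b\to\infty$. Hence the logarithmic head accounts for essentially all occurrences. The assumption $p<1$ cannot be dropped, as the next observation shows.

**Proposition 5.3.** *If $p=1$ and the other assumptions are unchanged, then every share $q_a(t)$ converges almost surely to a positive limit.*

*Proof.* Now $R$ is a uniformly chosen earlier set. So $H_j=\Delta N_a(j)/N_a(j)$ has conditional mean $(1+O(\iota_j))/j$ for $j\ge t_a$. By Lemma 3.1 and (1), $\sum_{j=t_a}^{t-1}H_j-\log t$ converges. The series $\sum_j(\log(1+H_j)-H_j)$ converges because $\sum_jH_j^2<\infty$. Hence $\log(N_a(t)/t)$ converges. □

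## 6 RELATED WORK

Copying with innovation goes back to Simon [11], and Zanette and Montemurro [14] relate a declining innovation rate to the Zipf exponent. Anderson et al. [2] study single-item copying with recency weights. The closest rigorous work is that of Bloem-Reddy and Orbanz [5], who treat preferential attachment with prescribed arrival times and allow loops. For sublinear arrivals, they prove that the degrees divided by time converge to positive random limits. Their urn with zero offset is the case $s=1$ of the process studied here.

Alves, Ribeiro, and Sanchis [1] find the degree distribution of a related graph model, also with loops. The tail in Lemma 4.2 is the one they obtain, and our proof adapts the usual recurrence for degree counts. For $s=2$ and $p=0$, our process is essentially their model with the second endpoint redrawn whenever it would form a loop. Theorem 5.2 shows that the maximum degree is then asymptotic to $4t/(\beta\log t)$. We are not aware of an earlier statement of this logarithmic decay or of the limiting profile, even in that special case.

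The equalizing effect of a single sample without replacement is known. Kochar and Korwar [8] and Yu [13] show that its inclusion probabilities are more uniform than its drawing probabilities. The advantage of rare types under a distinctness constraint also appears in Wright's work on self-sterility alleles [12]. Lasmar, Mailler, and Selmi [10] analyze multiple-drawing urns with finitely many colors by stochastic approximation. The correction in Section 2.3 is an instance of the perturbed test function method from that area [9].

Finally, Cattuto, Loreto, and Pietronero [6] observed flat heads in the rank-frequency curves of tags. They attribute these to semantic structure and reproduce them with a memory kernel. Our result identifies a separate mechanism that needs neither ingredient: a set cannot contain the same element twice.

## 7 DISCUSSION

We determined the popularity law of the CRU model under Heaps' law, for a fixed set size $s\ge2$, uniform recency weights, and $p<1$. The set size and the correlation probability affect the shares only through the constant $c$, which sets the height and width of the head. The shape of the head and the correction to the Zipf tail depend only on the Heaps exponent.

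The theorem is asymptotic and its natural time scale is $\log t$, so we make no claim about the quality of fit on finite datasets. We have not treated variable set sizes or decaying recency weights. Lemma 2.1 uses only the distribution from which earlier sets are drawn, so it remains valid for arbitrary weights, but the later arguments use uniform weights. Whether the same profile persists for $w_i=i^{-\alpha}$ with $0<\alpha<1$ is a natural next question.
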